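# Globally Convergent Gradient Methods without Bounded Iterates: The O-minimal Gradient Conjecture and Multilinear Sparse Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems based on the Kurdyka–Łojasiewicz (KŁ) inequality require bounded iterates. In logistic regression on separable data the iterates escape to infinity, and what matters is whether their direction converges. This is Thom's gradient conjecture, posed at infinity and for functions that involve the exponential. We prove the gradient conjecture in every o-minimal structure and every dimension, at finite points and at infinity, for smooth and nonsmooth functions. We also prove it for algorithms. Gradient descent and iterative hard thresholding either converge or escape with a limit direction, with no assumption of convexity, homogeneity or separability. This applies to unregularized multilinear logistic regression with $\ell_0$-constraints. The main tool is a KŁ inequality in two variables. It also shows that bounded sequences of proximal alternating methods converge when the regularization vanishes at any definable rate. An example shows that unbounded sequences of such methods can spiral forever.

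## I. Introduction

Multilinear logistic regression classifies tensor data with a rank-one weight tensor, and $\ell_0$-constraints on the factors select the features. Yang and Min [1] proposed this model, $\ell_0$-MLSR. They solved it by APALM$^+$, a momentum variant of proximal alternating linearized minimization (PALM) [2], and showed convergence to a critical point using the KŁ inequality [3], [4]. As usual in this theory, the iterates must be bounded. In [1] this comes from a coercivity assumption and a fixed ridge penalty.

High-dimensional data, however, are often separable. Without the penalty the loss then has no minimizer, and the relevant object is the direction $x^k/\|x^k\|$. The KŁ inequality does not control it, even for convex functions [5].

The corresponding question for flows is classical. Thom conjectured that a gradient trajectory tending to a point has a limit of secants there. Kurdyka, Mostowski and Parusiński [6] proved this for analytic functions. Kurdyka and Parusiński [7] extended it to polynomially bounded o-minimal structures, and to all o-minimal structures in dimension two. Grandjean [8] treated semialgebraic functions at infinity. To our knowledge the general o-minimal case has remained open. It is the case needed here, since no polynomially bounded structure defines the logistic loss.

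In machine learning, convergence of the direction is known under additional structure. Soudry et al. [9] treated linear models on separable data. Ji and Telgarsky [10] treated gradient flow on homogeneous networks once the training data are correctly classified. Cai et al. [11] treated nearly homogeneous networks, including gradient descent, under a strong separation condition.

We remove these restrictions by constructing a desingularizing function of two variables, the objective value and the logarithm of the radius. The use of a control function of value and radius comes from [6]. Bounding lengths by a curve of least slope comes from [4], [12]. Storing part of the decrease in an auxiliary quadratic term is borrowed from the analysis of inertial methods [13]. The new ingredient is a comparison of radial derivatives at two points with the same radius and value (Lemma 2).

The contributions are as follows.

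(1) We prove the gradient conjecture in every o-minimal structure, both at a point and at infinity (Theorem 3). The radial projection of the trajectory has finite length.

(2) We prove its discrete counterpart (Theorem 4). Projected gradient descent on a definable cone converges or has a limit direction, and convergent gradient descent has a limit of secants. Corollary 1 applies this to $\ell_0$-MLSR.

(3) We prove convergence of bounded descent sequences, including those of PALM and APALM$^+$, when the objective changes with the iteration (Theorem 5). The perturbations of the gradient need not be summable. We also show that PALM with three blocks can fail to have a limit direction (Proposition 3).

## II. Symbol Definitions and Preliminaries

Table I lists the notation.

**Table I. Notation**

| Notation | Definition |
|---|---|
| $\lVert\cdot\rVert$ | Euclidean or operator norm |
| $\xi^\perp$ | component of $\xi$ orthogonal to the current point |
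| $\partial J$, $\partial^\circ J$ | limiting and Clarke subdifferentials |
| $u_s$, $u_v$ | partial derivatives of $u(s,v)$ |
| $c$, $C$ | positive constants that may change from line to line |
| $A\asymp B$ | $cB\le A\le CB$ |

### A. Notation and preliminaries for tame analysis

**Definition 1.** An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^n$ that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose subsets of $\mathbb R$ are finite unions of points and intervals. Its members, and the maps whose graphs are members, are called *definable*.

Every o-minimal structure has an o-minimal expansion that defines the exponential [14]. We fix an arbitrary structure and assume without loss of generality that it does so.

**Proposition 1** ([15, Chapters 3, 6, 7]).

(i) A definable function of one variable is $C^1$ and monotone on finitely many open intervals that cover all but finitely many points of its domain. In a definable family, the number of intervals is bounded.

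(ii) A definable family of nonempty sets has a definable selection.

(iii) Take finitely many definable subsets of the $(s,v)$-plane and definable functions on them. There are $s_0$ and definable $C^1$ functions $\varphi_1<\dots<\varphi_N$ on $(s_0,\infty)$ whose graphs cut $\{s>s_0\}$ into open *strips* as follows. Each strip lies inside or outside each given set, and each given function is $C^1$ on the strips in its domain.

(iv) A bounded definable function on $\{s>s_0\}$ that is continuous in $v$ for each $s$ is jointly continuous for large $s$.

**Definition 2.** A function $\omega(s)\ge0$, defined for large $s$, is *small* if it is definable and integrable at $+\infty$.

A small function eventually decreases to zero. Sums, positive multiples and translates of small functions are small. By Proposition 1(i), if $\theta(s)$ is a bounded definable curve, then $\|\theta'(s)\|$ is small. Statements involving small functions are understood for large $s$.

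**Proposition 2.** The subdifferentials of a definable function $J$ are definable, and the following hold.

(i) [16] Let $J$ be proper and lower semicontinuous. Then $J$ has the KŁ property. If $x(t)$ is a definable curve and $\xi(t)\in\partial J(x(t))$, then $(J\circ x)'=\langle\xi,x'\rangle$ for all but finitely many $t$. This is a consequence of the projection formula of [16].

(ii) [17, Theorem 5.8] Let $J$ be locally Lipschitz and $x(t)$ absolutely continuous. For almost every $t$, $(J\circ x)'=\langle\xi,\dot x\rangle$ for all $\xi\in\partial^\circ J(x(t))$.

## III. Problem and Algorithms

### A. Problem statement

We minimize $J=H+\iota_{\mathcal C}$, where $\iota_{\mathcal C}$ is zero on $\mathcal C$ and $+\infty$ elsewhere.

**Assumption 1.** $\mathcal C\subseteq\mathbb R^n$ is a nonempty closed definable cone, not necessarily convex. The function $H:\mathbb R^n\to\mathbb R$ is definable, $C^2$ and bounded below. For some $L_0>0$ and $q\ge0$,
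$$\|\nabla^2H(x)\|\le L(\|x\|),\qquad L(r)=L_0(1+r)^q .$$

In $\ell_0$-MLSR the variable is $x=(w_0,w_1,\dots,w_p)$, with bias $w_0$ and factors $\mathcal W=(w_1,\dots,w_p)$. Given tensors $\mathcal X_j$ and labels $y_j=\pm1$,
$$H(x)=\sum_j\log\Big(1+e^{-y_j(\langle\mathcal X_j,\,w_1\otimes\cdots\otimes w_p\rangle+w_0)}\Big)+\frac\lambda2\|\mathcal W\|^2, \tag{1}$$
and $\mathcal C=\{x:\|w_i\|_0\le m_i,\ 1\le i\le p\}$. Assumption 1 holds with $q=2p-2$, for all data and all $\lambda\ge0$.

### B. The algorithms

> **Algorithm 1: Projected gradient descent.**
> Fix $x^0\in\mathcal C$ and $0<\kappa_1\le\kappa_2<1$. If $\mathcal C$ is convex, $\kappa_2<2$ suffices. For $k\ge0$, choose
> $$x^{k+1}\in P_{\mathcal C}\big(x^k-\gamma_k\nabla H(x^k)\big),\qquad \kappa_1\le\gamma_kL\big(\max\{\|x^k\|,\|x^{k+1}\|\}\big)\le\kappa_2 .$$

For $\mathcal C=\mathbb R^n$ and $q=0$, this includes gradient descent with any constant step below $2/L_0$. For $\ell_0$-MLSR it is iterative hard thresholding. The rule $\gamma_k=\gamma/L(\|x^k\|)$ is admissible for small $\gamma>0$, because then $\|x^{k+1}\|\le2\|x^k\|+1$.

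We also consider methods whose objective $J_k$ depends on the iteration.

**Property 1.** There are $d_k\ge0$, $\rho,\rho'>0$ and $\beta\in[0,1)$ such that

(i) $J_{k+1}(x^{k+1})\le J_{k+1}(x^k)-\rho d_k^2$;

(ii) $\operatorname{dist}(0,\partial J_{k+1}(x^{k+1}))\le\rho'd_k$;

(iii) $\|x^{k+1}-x^k\|\le d_k+\beta\|x^k-x^{k-1}\|$.

**Remark 1.** These are the usual estimates for bounded runs of PALM [2] and APALM$^+$ [1] when iteration $k$ is applied to $J_{k+1}$. Here $d_k$ is the displacement during the block sweep, and $\beta$ is the cap on the momentum.

## IV. Convergence Analysis

We first construct the desingularizing function. We then derive a length estimate from it and apply that estimate to flows and to algorithms.

### A. A KŁ inequality in two variables

**Definition 3.** A *slope set* is a definable set $\Gamma$ of tuples $(s,\theta,v,a,b)$, with $s,v,a\in\mathbb R$, $b\ge0$ and $\theta$ in a bounded subset of a Euclidean space, such that every definable curve in $\Gamma$ satisfies
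$$|v'-as'|\le b\|\theta'\| \tag{2}$$
at all but finitely many points. The tuple is said to lie *over* $(s,v)$.

In the basic example, $v$ is a function of $(s,\theta)$, $a$ is its derivative in $s$, and $b$ is the norm of its gradient in $\theta$.

**Theorem 1.** *Every slope set has a small function $\omega_*$ with the following property. For every positive small function $\delta$, there are a small function $\omega$, a decomposition of some half-plane $\{s>s_0\}$ into strips by curves $\varphi_j$, and a bounded continuous definable function $\Psi(s,v)$ on this half-plane. The function $\Psi$ is nondecreasing in $v$ and $C^1$ on each strip. Every tuple over a strip satisfies*

*(i) $|\Psi_s+a\Psi_v|\le\omega_*b\Psi_v+\omega$;*

*(ii) $\max\{b,\delta|a|\}\,\Psi_v\ge1$;*

*(iii) $\delta|a|\Psi_v\le8$ whenever $b\le\delta|a|$.*

*Every tuple over the graph of $\varphi_j$ satisfies*

*(iv) $|a-\varphi_j'|\le\omega b$.*

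*Proof.* See Appendix A. ∎

It is essential that $\omega_*$ does not depend on $\delta$, because $\delta$ will be chosen larger than $\omega_*$.

### B. A finite length estimate

In the next theorem, $V$ plays the role of speed, $G$ of gradient norm, and $\eta$ of the angle with the radial direction.

**Theorem 2.** *Let $\Gamma$ be a slope set, $\kappa\in(0,1]$ and $\omega_1$ small. Let $s,v,V,\eta$ be functions on $[0,T)$, with $T\le\infty$, such that:*

- *$s$ is locally absolutely continuous and $s(t)\to\infty$ as $t\to T$;*
- *$v$ is locally absolutely continuous apart from a locally finite set of downward jumps;*
- *$V\ge0$ is locally integrable and $\eta\in[0,1]$ is measurable.*

*Assume the following.*

*(a) For every small $\omega$, the function $\omega(s(t))V(t)$ is integrable near $T$.*

*(b) For almost every $t$, either $V=\dot s=\dot v=0$, or $V>0$, $|\dot s|\le V$, and there are $G>0$ and a tuple over $(s(t),v(t))$ with*
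$$|a|\le G,\qquad b\le\eta G,\qquad |a|+\eta G\ge\kappa G, \tag{3}$$
$$\dot v-a\dot s\le-\big(\kappa\eta^2-\omega_1(s)^2\big)GV. \tag{4}$$
*Then $\int_0^T\eta V\,dt<\infty$.*

*Proof.* See Appendix B. ∎

### C. The gradient conjecture

**Theorem 3.** *Let $J$ be a definable locally Lipschitz function on an open set $\Omega\subseteq\mathbb R^n$, and let $x^*\in\mathbb R^n$. Let $x:[0,T)\to\Omega\setminus\{x^*\}$ be locally absolutely continuous, with $\dot x\in-\partial^\circ J(x)$ almost everywhere. If $\|x(t)-x^*\|$ tends to $0$ or to $\infty$ as $t\to T$, then the curve*
$$\frac{x(t)-x^*}{\|x(t)-x^*\|}$$
*has finite length, and hence a limit.*

*Proof.* See Appendix C. ∎

**Remark 2.** The function need not be defined or bounded near $x^*$. Analytic functions are locally definable, so Theorem 3 contains the conjecture proved in [6]. It also covers subgradient flow for networks built from ReLU, sigmoid or softmax units with logistic or cross-entropy loss, on any finite data set.

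### D. Global convergence without bounded iterates

**Theorem 4.** *Let Assumption 1 hold and let $(x^k)$ be generated by Algorithm 1.*

*(i) Either $(x^k)$ has finite length and converges to a critical point of $J$, or $\|x^k\|\to\infty$ and, for some $k_0$,*
$$\sum_{k\ge k_0}\Big\|\frac{x^{k+1}}{\|x^{k+1}\|}-\frac{x^k}{\|x^k\|}\Big\|<\infty .$$

*(ii) Suppose that $\mathcal C=\mathbb R^n$, $\kappa_2<1$, and $x^k\to x^*$ with $x^k\ne x^*$ for all $k$. Then the sequence of secants $(x^k-x^*)/\|x^k-x^*\|$ has finite length.*

*Proof.* See Appendix D. ∎

The constant $1$ in (ii) cannot be increased. For $H(x)=x^2/2$ and $1<\gamma<2$, the secants alternate in sign.

### E. Global convergence under vanishing regularization

**Theorem 5.** *Let $J_t=H(\cdot,t)+g$, where $g$ is definable, proper and lower semicontinuous, and $H$ is definable and $C^2$ on $\mathbb R^n\times(0,\infty)$. Assume that $H$, $\nabla_xH$ and $\nabla_x^2H$ are bounded on $K\times[1,\infty)$ for every ball $K$. Then every bounded sequence in $\operatorname{dom}g$ with Property 1 has finite length. If $\operatorname{dom}g$ is closed and $g$ is continuous on it, the limit is a critical point of $\lim_{t\to\infty}J_t$.*

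*Proof.* See Appendix E. ∎

For example, bounded runs of APALM$^+$ on (1) converge to a critical point of the unregularized problem when $\lambda_k=k^{-\alpha}$ for any $\alpha>0$, or when $\lambda_k=1/\log(1+k)$. Treating the ridge gradient as an error term, as in [18], would require summable errors.

## V. Examples

### A. Unregularized $\ell_0$-MLSR

**Corollary 1.** *Run Algorithm 1 with $\kappa_2<1$ on (1) with $\lambda=0$, for arbitrary data and any feasible starting point. Either the iterates converge to a critical point, or they tend to infinity and $x^k/\|x^k\|$ converges. In the second case, suppose that the bias is omitted, or more generally that $|w_0^k|=O(\|\mathcal W^k\|)$. Then each normalized factor $w_i^k/\|w_i^k\|$ converges, and so does the normalized weight tensor.*

*Proof.* The first assertion is Theorem 4. For the second we use the balancedness of the factors, known for gradient flow [19].

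Let $\hat w_i=w_i^k-\gamma_k\nabla_iH(x^k)$, and put
$$e_i^k=\|\hat w_i-w_i^k\|^2-\|\hat w_i-w_i^{k+1}\|^2\ge0.$$
Each block is projected onto a cone, so $\|w_i^{k+1}\|^2=\|\hat w_i\|^2-\|\hat w_i-w_i^{k+1}\|^2$. Hence
$$\|w_i^{k+1}\|^2=\|w_i^k\|^2-2\gamma_k\langle\nabla_iH(x^k),w_i^k\rangle+e_i^k .$$
By multilinearity, the inner product is the same for all $i\ge1$. The descent lemma gives
$$\sum_ie_i^k\le2\gamma_k\big(H(x^k)-H(x^{k+1})\big),$$
which is summable in $k$. Thus $\|w_i^k\|^2-\|w_j^k\|^2$ is bounded for $i,j\ge1$. It follows that $\|w_i^k\|\asymp\|x^k\|$, so every factor block of the limit direction is nonzero. ∎

### B. Cyclic block updates can spiral

**Proposition 3.** *Let $e=(1,1,1)/\sqrt3$ and*
$$H(x)=\tfrac12\langle e,x\rangle^2+\frac1{1+\|x\|^2},\qquad x\in\mathbb R^3.$$
*Let $L$ be a Lipschitz constant of $\nabla H$. Run PALM with three scalar blocks and constant step $\gamma<1/L$, from any $x^0$ with $H(x^0)\le1/2$. Then $\|x^k\|\to\infty$, and every unit vector of $e^\perp$ is a cluster point of $x^k/\|x^k\|$.*

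*Proof.* We have $\nabla H(x)=\langle e,x\rangle e-\mu(x)x$, where $\mu(x)=2/(1+\|x\|^2)^2$. The critical values are $1$ and $\sqrt2-\frac12$. Sufficient decrease gives $\Delta_k:=x^{k+1}-x^k\to0$ and $\nabla H(x^k)\to0$. A cluster point would be critical with value at most $1/2$. Therefore $\|x^k\|\to\infty$, and then $\langle e,x^k\rangle\to0$.

Let $N$ be the strictly lower triangular part of $ee^T$, and let $\mu_k=\mu(x^k)$. One sweep gives
$$(I/\gamma+N)\Delta_k=-\langle e,x^k\rangle e+\mu_k\big(x^k+o(\|x^k\|)\big).$$
Let $P$ be the projection onto $e^\perp\cong\mathbb C$, and let $B$ be the restriction of $P(I/\gamma+N)$ to $e^\perp$. Since $N+N^T=ee^T-I/3$, the symmetric part of $B$ is $(1/\gamma-1/6)I$. The matrix $(N-N^T)/2$ is the cross product with $(1,-1,1)/6$, a vector not orthogonal to $e$. So $B$ is multiplication by a nonreal complex number.

Put $z_k=P(I/\gamma+N)x^k=BPx^k+o(1)$. Then
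$$z_{k+1}/z_k=1+\mu_k\big(B^{-1}+o(1)\big).$$
Since $|z_k|\to\infty$, we have $\sum\mu_k=\infty$. Hence $\arg z_k$ tends to $+\infty$ or $-\infty$ with increments tending to zero. ∎

## VI. Conclusion

The gradient conjecture holds in every o-minimal structure, for flows and for gradient descent. For projected gradient descent on cones, it replaces the assumption of bounded iterates by a dichotomy: the iterates converge, or their directions do. The same inequality gives convergence of bounded alternating schemes under vanishing regularization. The method does not identify the limit direction or give a rate. Proposition 3 shows that the dichotomy fails for cyclic block methods in general. Whether it holds for APALM$^+$ on the particular loss (1) remains open.

## Appendix: Proofs for the Convergence Analysis

### A. Proof of Theorem 1

Fix a slope set $\Gamma$.

**Lemma 1.** *Let $u(s,v)$ be bounded, definable and $C^1$ on an open set $D$. There is a small $\omega$ such that all tuples over $D$ satisfy*
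$$|u_s+au_v|\le\omega(s)\,(1+b|u_v|).$$

*Proof.* Let $R(s)\in[0,\infty]$ be the supremum of $|u_s+au_v|/(1+b|u_v|)$ over these tuples, with $R=0$ if there are none. If $R$ eventually vanishes, we are done. Otherwise $R>0$ for large $s$. Choose definably, for each such $s$, a tuple whose ratio is at least $\frac12\min\{R,1\}$.

The function $\chi(s)=u(s,v(s))$ is bounded and definable. By (2),
$$|u_s+au_v|\le|\chi'|+b|u_v|\,\|\theta'\|.$$
Thus $\min\{R,1\}\le2(|\chi'|+\|\theta'\|)$. The right side is small and eventually less than $1$, so it bounds $R$. ∎

Taking $u(s,v)=v$ gives a special case that we use twice.

$(\ast)$ *If a bounded definable $C^1$ function of $(s,\theta)$, with $\theta$ in a ball or a sphere, has bounded gradient in $\theta$, then its derivative in $s$ is bounded by a small function, uniformly in $\theta$.*

**Lemma 2.** *There is a small $\omega_0$ such that any two tuples over the same point satisfy*
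$$|a_1-a_2|\le\omega_0(s)(b_1+b_2).$$

*Proof.* Let $R(s)\in[0,\infty]$ be the least constant valid at $s$. As before, we may assume $R>0$ for large $s$. Choose definably two tuples over a common point $(s,v(s))$ with
$$|a_1-a_2|>\tfrac12\min\{R,1\}(b_1+b_2).$$
Both satisfy (2) with the same $v'$, so $|a_1-a_2|\le b_1\|\theta_1'\|+b_2\|\theta_2'\|$. Hence $b_1+b_2>0$ and $\min\{R,1\}\le2(\|\theta_1'\|+\|\theta_2'\|)$, which is small. ∎

**Lemma 3.** *There is a decomposition into strips, and on each strip a bounded definable $C^1$ function $u^0$ with $u^0_v\ge0$, such that $b\,u^0_v\ge1$ for all tuples over the strip.*

*Proof.* Where there are tuples over $(s,v)$, let $m(s,v)$ be the infimum of their entries $b$.

The set $\{m=0\}$ has empty interior. Otherwise fix $s$ and an interval $I$ on which $m(s,\cdot)=0$. Choose tuples with $b<\epsilon$, definably in $(\epsilon,v)$. By (2), $\|\partial_v\theta\|\ge1/\epsilon$ almost everywhere on $I$. But Proposition 1(i) and the boundedness of $\theta$ bound $\int_I\|\partial_v\theta\|\,dv$ independently of $\epsilon$, a contradiction.

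On $\{m>0\}$, choose definably a tuple with $b\le2m$, and call its second entry $\theta(s,v)$. By (2), $2m\|\partial_v\theta\|\ge1$ outside a definable set with empty interior. Choose the strips so that each one either carries no tuples, or has $\theta$ of class $C^1$, this inequality valid, and each $\partial_v\theta_i$ of constant sign $\epsilon_i\in\{-1,0,1\}$. Put $u^0=0$ in the first case and $u^0=2\sum_i\epsilon_i\theta_i$ in the second. In the second case $u_v^0\ge2\|\partial_v\theta\|\ge1/m$. ∎

*Proof of Theorem 1.* Let $\omega_*$ be the sum of $\omega_0$ and the functions given by Lemma 1 for $u^0$ on its finitely many strips.

Now let $\delta$ be given. Call a tuple *slow* if $b\le\delta|a|$. Refine the strips so that on each one either every point or no point carries a slow tuple. We define a function $u$ on each strip.

*Strips without slow tuples.* Take $u=u^0$. Then (i) and (ii) hold for $u$, and (iii) is vacuous.

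*Strips with slow tuples.* Let $D$ be such a strip. Every tuple over $D$ has $b>0$ by Lemma 3, so slow tuples have $a\ne0$. Take a definable curve $v=\varphi(s)$ in $D$ and a definable choice of slow tuples over it. By (2),
$$|\varphi'-a|\le\delta|a|\,\|\theta'\|<|a|$$
for large $s$. So $\varphi'\ne0$, and $\varphi$ is eventually invertible.

Put $\tau(s,v)=\varphi^{-1}(v)-s$. Let $D'$ be the open part of $D$ where $\tau$ is defined and $|\tau|<1$. Lemma 1, applied to $\tau$ on $D'$, gives $|a\tau_v-1|\le o(1)(1+\delta|a\tau_v|)$ for slow tuples. Hence, for large $s$,
$$\tfrac12\le a\tau_v\le2\quad\text{for all slow tuples over }D'. \tag{5}$$
Every point of $D'$ carries a slow tuple, so
$$|\tau_v|\le2/|a|\le2\delta/b\le2\delta u^0_v.$$
The vertical sections of $D'$ are intervals containing $\varphi(s)$. Integrating from $\varphi(s)$ gives $|\tau|\le C\delta\le\frac12$ on $D'$. The vertical sections of $D$ are also intervals, so $D'=D$ for large $s$.

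Set $u=\pm4\tau/\delta$, with the sign that makes $u_v>0$. This function is bounded and definable, and it is $C^1$ for large $s$. By (5), slow tuples satisfy
$$2\le\delta|a|u_v\le8, \tag{6}$$
which proves (iii).

Let $(a,b)$ come from any tuple over $D$, and $(\bar a,\bar b)$ from a slow tuple over the same point. Lemma 2 gives $|\bar a|\le|a|+\omega_0(b+\delta|\bar a|)$. Once $\omega_0\delta\le\frac13$, this implies $\delta|\bar a|\le2\max\{b,\delta|a|\}$. So (ii) follows from (6).

Let $\omega_u$ be given by Lemma 1 for $u$. Since $\bar bu_v\le8$,
$$|u_s+au_v|\le|u_s+\bar au_v|+\omega_0(b+\bar b)u_v\le9\omega_u+8\omega_0+\omega_0bu_v .$$
This proves (i). The function $\omega_u$ depends on $\delta$, but it enters only the additive term.

*Gluing.* On each strip, $u$ is bounded and nondecreasing in $v$. Its limits at the edges of the strip are bounded definable functions of $s$. Add to $u$, strip by strip, a bounded definable function of $s$ so that these limits agree across each $\varphi_j$. Call the result $\Psi$.

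It is continuous in $v$, hence jointly continuous for large $s$ by Proposition 1(iv). The added functions have small derivatives, so (i)–(iii) persist with a larger $\omega$.

Finally, adjoin to $\Gamma$ the tuples $(s,0,\varphi_j(s),\varphi_j'(s),0)$. The result is again a slope set, and Lemma 2 applied to it gives (iv). ∎

### B. Proof of Theorem 2

Put
$$\eta_0=\frac4\kappa(\omega_*+\omega_1)+s^{-2},\qquad\delta=\frac{2\eta_0}\kappa,$$
and take $\Psi$ and $\omega$ from Theorem 1. We consider only times so late that its conclusions hold and $\eta_0\le\kappa/2$. The estimates below are trivial when $V=\dot s=\dot v=0$.

*Times in a strip.* By Theorem 1(i), (3) and (4),
$$\frac{d\Psi}{dt}=(\Psi_s+a\Psi_v)\dot s+\Psi_v(\dot v-a\dot s)\le\omega V+GV\Psi_v\big(\omega_*\eta+\omega_1^2-\kappa\eta^2\big).$$

If $\eta>\eta_0$, the last bracket is at most $-\kappa\eta^2/2$. Also $\max\{b,\delta|a|\}\le2\eta G/\kappa$, so Theorem 1(ii) gives $\eta G\Psi_v\ge\kappa/2$.

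If $\eta\le\eta_0$, the bracket is at most $\eta_0^2$. By (3), $|a|\ge\kappa G/2$, so $b\le\eta_0G\le\delta|a|$. Theorem 1(iii) then gives $\eta_0G\Psi_v\le8$.

In both cases,
$$\frac{d\Psi}{dt}\le(\omega+9\eta_0)V-\frac{\kappa^2}4\eta V. \tag{7}$$

*Times on a curve.* Almost everywhere on $Z_j=\{t:v(t)=\varphi_j(s(t))\}$ we have $\dot v=\varphi_j'\dot s$. Theorem 1(iv), (3) and (4) give $\kappa\eta^2-\omega_1^2\le\omega\eta$ when $V>0$. Therefore
$$\eta V\le\kappa^{-1}(\omega+\omega_1)V\quad\text{almost everywhere on }Z_j. \tag{8}$$

*Integration.* Split a compact time interval into finitely many pieces on which $v$ has no interior jump and the path meets at most one curve. If a piece meets no curve, integrate (7).

If it meets $\varphi_j$, put $\chi_j(s)=\Psi(s,\varphi_j(s))$, whose derivative is small in absolute value. Along the path, $\Psi-\chi_j$ is continuous, vanishes on $Z_j$, and is locally absolutely continuous off $Z_j$. Its increment over the piece is therefore the sum of its increments over the components of the complement of $Z_j$. Indeed, all of these vanish except possibly the first and last. Apply (7) on those components and (8) on $Z_j$, and add back the increment of $\chi_j$.

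Downward jumps of $v$ do not increase $\Psi$. We obtain, for one small function $\omega_2$ and all late $t_1<t_2$,
$$\frac{\kappa^2}4\int_{t_1}^{t_2}\eta V\,dt\le2\sup|\Psi|+\int_{t_1}^{t_2}\omega_2(s)V\,dt .$$
Assumption (a) completes the proof. ∎

### C. Proof of Theorem 3

The next lemma verifies assumption (a) of Theorem 2.

**Lemma 4.** *Let $\Gamma$ be a slope set. On $[0,T)$, let $s(t)\to\infty$ be measurable, $v$ nonincreasing, and $V\ge0$ measurable. Suppose that for almost every $t$ with $V>0$ there are $G>0$ and a tuple over $(s(t),v(t))$ with $|a|+b\le CG$ and $\dot v\le-cGV$. Then $\omega(s(t))V(t)$ is integrable near $T$ for every small $\omega$.*

*Proof.* Consider the tuples
$$\big(j,\ (s-j,\theta),\ v,\ a,\ |a|+b\big),\qquad(s,\theta,v,a,b)\in\Gamma,\quad j\in\mathbb R,\quad 0\le s-j\le1.$$
They form a slope set. Let $u^0$ be given by Lemma 3 for it. For each large integer $j$, the function $\varrho_j=u^0_v(j,\cdot)$ is defined and continuous off a finite set, and $\int\varrho_j\,dv\le C$ uniformly in $j$.

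A monotone function takes each value at most once at points where its derivative is nonzero. So the exceptional values can be ignored, and
$$V\le-C\dot v\,\varrho_j(v)$$
for almost every $t$ with $V>0$ and $s(t)\in[j,j+1]$. Since $v$ is monotone, the integral of $V$ over these times is at most $C\int\varrho_j\le C$. Finally, $\sum_j\sup_{[j,j+1]}\omega<\infty$. ∎

*Proof of Theorem 3.* Translate so that $x^*=0$. Put $r=\|x\|$ and $\theta=x/r$. Let $\sigma=1$ if $r\to\infty$ and $\sigma=-1$ if $r\to0$. By Proposition 2(ii), the tuples
$$\big(\sigma\log r,\ \theta,\ J(x),\ \sigma\langle\xi,x\rangle,\ r\|\xi^\perp\|\big),\qquad x\in\Omega\setminus\{0\},\quad\xi\in\partial^\circ J(x),$$
form a slope set. Here we use that a definable null subset of $\mathbb R$ is finite.

Along the trajectory take $\xi=-\dot x$, so that $\dot v=-\|\xi\|^2$. Where $\xi=0$, put $V=\eta=0$. Elsewhere put
$$G=r\|\xi\|,\qquad V=\|\xi\|/r,\qquad\eta=\|\xi^\perp\|/\|\xi\| .$$
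Then $a^2+b^2=G^2$, $b=\eta G$ and $|\dot s|\le V$. Moreover,
$$\dot v=-GV,\qquad\dot v-a\dot s=-\eta^2GV.$$
Lemma 4 gives assumption (a) of Theorem 2, and (b) holds with $\kappa=1$ and $\omega_1=0$. Since $\|\dot\theta\|=\eta V$, the theorem follows. ∎

### D. Proof of Theorem 4

For one iteration write $x=x^k$, $x^+=x^{k+1}$, $\gamma=\gamma_k$ and $\Delta=\Delta_k=x^+-x$. Let $r,r^+$ be the norms of $x,x^+$, and let $L=L(\max\{r,r^+\})$. Put
$$\hat x=x-\gamma\nabla H(x),\qquad\nu=(\hat x-x^+)/\gamma .$$
The vector $\nu$ is normal to $\mathcal C$ at $x^+$. Since $\mathcal C$ is a cone, $\nu\perp x^+$, and $\nu$ is normal at every positive multiple of $x^+$.

*Step 1: the dichotomy.* The projection gives $\langle\nabla H(x),\Delta\rangle\le-\|\Delta\|^2/(2\gamma)$. For convex $\mathcal C$ the bound improves to $-\|\Delta\|^2/\gamma$. Hence
$$H(x^+)\le H(x)-cL\|\Delta\|^2,\qquad\|\nabla H(x^+)+\nu\|\le CL\|\Delta\| . \tag{9}$$
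In particular, $\Delta_k\to0$.

If the sequence has a cluster point $\bar x$, the local argument of [3] applies. We have $J(x^k)\downarrow J(\bar x)$. If this value is reached, the sequence becomes constant. Otherwise let $\phi$ be a concave desingularizing function at $\bar x$, and put $\phi_k=\phi(J(x^k)-J(\bar x))$. For large $k$ with $x^k$ in a fixed small ball around $\bar x$, (9) gives
$$2\|\Delta_k\|\le\|\Delta_{k-1}\|+C(\phi_k-\phi_{k+1}).$$
Summing from a late iterate close to $\bar x$ shows that the sequence stays in the ball and has finite length. Its limit is critical by (9).

Two cases remain.

- If there is no cluster point, then $r\to\infty$ and $r^+/r\to1$. Put $\sigma=1$.
- In part (ii), put $\sigma=-1$. Replace $L(\cdot)$ by a constant slightly larger than $L(\|x^*\|)$, and translate $x^*$ to $0$. This constant bounds the Hessian near $0$, and the step condition persists for large $k$ with some $\kappa_2<1$. Since $\nabla H(0)=0$, we have $\|\Delta\|\le\kappa_2r$.

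In both cases, for large $k$,
$$r^+\asymp r,\qquad\|\Delta\|\le r,\qquad L(r)\asymp L(r^+)\asymp1/\gamma .$$
Also $\|\nabla H(z)\|\le C\|z\|L(\|z\|)$ whenever $s=\sigma\log\|z\|$ is large.

*Step 2: a slope set.* Put $\Lambda(s)=\|z\|^2L(\|z\|)$, so that $|\Lambda'|\le C\Lambda$. For $z\in\mathcal C\setminus\{0\}$, $\xi\in\partial J(z)$ and $\zeta\in[0,1]$, form the tuple
$$\Big(s,\ \Big(\frac z{\|z\|},\zeta\Big),\ H(z)+\Lambda\zeta^2,\ \sigma\langle\xi,z\rangle+\Lambda'\zeta^2,\ \|z\|\,\|\xi^\perp\|+2\Lambda\zeta\Big).$$
These tuples form a slope set by Proposition 2(i). We use two paths in it. Both are parametrized by $t=k+\tau$ with $0\le\tau<1$, and $c_0>0$ is a sufficiently small constant.

For the first path take
$$z=x^+,\qquad\xi=\nabla H(x^+)+\nu,\qquad\zeta^2=c_0(1-\tau)\|\Delta\|^2/r^2 .$$
By (9), $v$ is nonincreasing, $\dot v\le-cL\|\Delta\|^2$, and $|a|+b\le CrL\|\Delta\|$. Lemma 4, with $G=rL\|\Delta\|$ and $V=\|\Delta\|/r$, gives
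$$\sum_k\omega\big(\sigma\log\|x^{k+1}\|\big)\frac{\|\Delta_k\|}{\|x^k\|}<\infty\quad\text{for every small }\omega . \tag{10}$$

*Step 3: splitting the step.* Let $\theta^+=x^+/r^+$ and put
$$y=r\theta^+,\qquad d=\|y-x\|,\qquad h=r^+-r .$$
The step is a move from $x$ to $y$ on a sphere, followed by a radial move to $x^+$. We must prove that $\sum_kd/r<\infty$. Note that $d+|h|\le3\|\Delta\|$.

Since $x^+$ is a nearest point of the cone, $\theta^+$ maximizes $\langle\hat x,\cdot\rangle$ over the unit vectors of $\mathcal C$. So $\langle\hat x,y-x\rangle\ge0$. Together with $\langle x,y-x\rangle=-d^2/2$, this gives
$$\gamma\langle\nabla H(x),y-x\rangle\le-d^2/2 .$$
If $\mathcal C$ is convex, then $\langle\hat x,y-x\rangle\ge\langle x^+,y-x\rangle=r^+d^2/(2r)$, and the bound improves to $-(1+r^+/r)d^2/2$. When $\kappa_2\ge1$ we are in the case $r^+/r\to1$. In all cases, for large $k$,
$$H(y)\le H(x)-cLd^2 . \tag{11}$$

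*Step 4: the gradient along a ray.* Each coordinate of $\nabla H(z)/(\|z\|L(\|z\|))$ is a bounded function of $(s,z/\|z\|)$ with spherical gradient of norm at most $1$. By $(\ast)$, its derivative in $s$ is small.

For $z$ on the segment $[y,x^+]$, let $Q=\|z\|L(\|z\|)/(rL(r))\asymp1$. Integrating in $s$ gives
$$\|\nabla H(z)-Q\nabla H(y)\|\le CL\,\omega_3(s)|h|$$
for a small $\omega_3$. Here we use that $s$ varies by $O(1)$ on the segment and that translates of small functions are small.

We also have
$$\nabla H(y)+\nu=\frac{x-y-h\theta^+}\gamma+\nabla H(y)-\nabla H(x).$$
Therefore the subgradient $\xi=\nabla H(z)+Q\nu\in\partial J(z)$ satisfies
$$\Big\|\xi+\frac{Qh}\gamma\theta^+\Big\|\le CL\big(d+\omega_3|h|\big). \tag{12}$$

*Step 5: the second path.* Take
$$z=(r+\tau h)\theta^+,\qquad\xi=\nabla H(z)+Q\nu,\qquad\zeta^2=c_0(1-\tau)d^2/r^2 .$$
Then $s$ is continuous, and by (11) $v$ can only jump downward at integer times. Since $\nu\perp\theta^+$,
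$$\dot v-a\dot s=-c_0\Lambda d^2/r^2\le-cLd^2 . \tag{13}$$

If $\Delta=0$, put $V=\eta=0$. Otherwise let $D=d+|h|$ and, for a large constant $M$, put
$$G=MrLD,\qquad V=\frac{MD}r,\qquad\eta=\frac{d+\omega_3|h|}D .$$
Then $|\dot s|\le V$, and $\eta\le1$ for large $k$. The terms $|\Lambda'|\zeta^2$ and $\Lambda\zeta$ are $O(rLd)$. So (12) gives
$$b\le CrL\eta D,\qquad crL|h|-CrL\eta D\le|a|\le CrLD .$$
For large $M$, these inequalities imply (3) with some $\kappa>0$. Since $d^2\ge(\eta^2/2-\omega_3^2)D^2$ and $GV=M^2LD^2$, (13) implies (4), after decreasing $\kappa$.

Assumption (a) follows from (10), because $V\le C\|\Delta\|/r$ and $s$ varies by $O(1)$ during a step. Theorem 2 now yields
$$\sum_k\frac dr\le\frac1M\int\eta V\,dt<\infty .$$
This proves both parts. ∎

### E. Proof of Theorem 5

Let $K$ be a closed ball containing the sequence. By $(\ast)$, there is a nonincreasing small $\omega$ with
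$$|\partial_tH|+\|\partial_t\nabla_xH\|\le\omega(t)\quad\text{on }K . \tag{14}$$
Thus $J_{k+1}(x^{k+1})\le J_k(x^k)+\omega(k)-\rho d_k^2$. The functions $J_k$ are uniformly bounded below on $K$, so $d_k\to0$.

By Proposition 2(i), the tuples
$$\big(s,\ (x,\zeta),\ J_s(x)+\zeta^2-s,\ \partial_sH(x,s)-1,\ \|\nabla_xH(x,s)+\xi\|+2\zeta\big),$$
with $x\in K$, $\xi\in\partial g(x)$ and $\zeta\in[0,1]$, form a slope set.

Define a path by $s=t$ and, for $t\in[k+1,k+2)$,
$$x=x^{k+1},\qquad\zeta^2=\rho(k+2-t)d_k^2,$$
with $\xi$ supplied by Property 1(ii). By Property 1(i), $v$ can only jump downward. For large $t$,
$$\tfrac12\le|a|\le2,\qquad b\le\eta:=(\rho'+2\sqrt\rho)d_k+\omega(t-1)\le1,\qquad\dot v-a\dot s=-\rho d_k^2 .$$
Theorem 2 applies with $V=1$, $G=2$, and $\omega_1$ a multiple of $\omega(\cdot-1)$. It gives $\sum d_k<\infty$. Property 1(iii) then gives finite length.

By (14), $H(\cdot,t)$ converges in $C^1$ on every ball. If $g$ is continuous on its closed domain, we may pass to the limit in Property 1(ii), and the limit point is critical. ∎

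## References

[1] W. Yang and W. Min, "Globally convergent accelerated algorithms for multilinear sparse logistic regression with $\ell_0$-constraints," arXiv:2309.09239, 2023.

[2] J. Bolte, S. Sabach, and M. Teboulle, "Proximal alternating linearized minimization for nonconvex and nonsmooth problems," *Math. Program.*, vol. 146, 2014.

[3] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Math. Program.*, vol. 137, 2013.

[4] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Ann. Inst. Fourier*, vol. 48, 1998.

[5] A. Daniilidis, M. Haddou, and O. Ley, "A convex function satisfying the Łojasiewicz inequality but failing the gradient conjecture both at zero and infinity," *Bull. Lond. Math. Soc.*, vol. 54, 2022.

[6] K. Kurdyka, T. Mostowski, and A. Parusiński, "Proof of the gradient conjecture of R. Thom," *Ann. of Math.*, vol. 152, 2000.

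[7] K. Kurdyka and A. Parusiński, "Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture," *Adv. Stud. Pure Math.*, vol. 43, 2006.

[8] V. Grandjean, "On the limit set at infinity of a gradient trajectory of a semialgebraic function," *J. Differential Equations*, vol. 233, 2007.

[9] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro, "The implicit bias of gradient descent on separable data," *J. Mach. Learn. Res.*, vol. 19, 2018.

[10] Z. Ji and M. Telgarsky, "Directional convergence and alignment in deep learning," *NeurIPS*, 2020.

[11] Y. Cai, K. Zhou, J. Wu, S. Mei, M. Lindsey, and P. L. Bartlett, "Implicit bias of gradient descent for non-homogeneous deep networks," *ICML*, 2025.

[12] D. D'Acunto and K. Kurdyka, "Bounding the length of gradient trajectories," *Ann. Polon. Math.*, vol. 127, 2021.

[13] P. Ochs, Y. Chen, T. Brox, and T. Pock, "iPiano: Inertial proximal algorithm for nonconvex optimization," *SIAM J. Imaging Sci.*, vol. 7, 2014.

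[14] P. Speissegger, "The Pfaffian closure of an o-minimal structure," *J. Reine Angew. Math.*, vol. 508, 1999.

[15] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[16] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, "Clarke subgradients of stratifiable functions," *SIAM J. Optim.*, vol. 18, 2007.

[17] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, "Stochastic subgradient method converges on tame functions," *Found. Comput. Math.*, vol. 20, 2020.

[18] P. Frankel, G. Garrigos, and J. Peypouquet, "Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates," *J. Optim. Theory Appl.*, vol. 165, 2015.

[19] S. S. Du, W. Hu, and J. D. Lee, "Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced," *NeurIPS*, 2018.
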